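# IDEAL SPATIAL ADAPTATION BY ISOTONIC, CONVEX AND RELATED SPLINES UNDER BOUNDED ERRORS

Claude

*Autonomous unpublished manuscript*

The spline of Wright and Wegman minimizes $\int (s^{(m)})^2$ among functions that pass through given error intervals and have a prescribed shape. It contains no smoothing parameter. We study it with a sign constraint on one derivative of order between $1$ and $m-1$, or with no shape constraint. The design is quasi-uniform, and the errors are independent with known bounded support and mass of order $v^\gamma$ within $v$ of either end. For every bounded regression function of the given shape and every interior point, the error in $2\gamma$th mean is at most a constant times the best balance of bias and noise for a local polynomial of that shape and of degree less than $2m$. No logarithmic factor appears. For uniform errors this gives, away from the endpoints, mean squared error $O(n^{-2\beta/(\beta+1)})$ for all Hölder exponents $\beta\le 2m$ at once, and corresponding integrated rates when a derivative has bounded variation. The rates are minimax when the smoothness is at least the order of the constraint. Under further conditions we obtain a limit law and a confidence interval that can be read from the fitted spline.

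*AMS subject classifications.* 62G08, 62G20, 65D07, 60G55.

*Key words and phrases.* Isotonic spline, convex spline, bounded errors, oracle inequality, spatial adaptation, Poisson process.

**1. Introduction.** Wright and Wegman (1980) proposed a simple way to combine smoothness with an order restriction. When the errors are bounded, each observation confines the regression function to an interval. One takes the least rough function of the right shape that meets all the intervals. They proved that monotone, convex and some related versions of this estimator are strongly consistent. Their argument uses only the shape of the estimate, so it says nothing about what is gained by minimizing roughness. We know of no rate of convergence for this estimator.

Later work turned mostly to penalized least squares and regression splines. See Utreras (1985), Mammen and Thomas-Agnan (1999) and Lebair and Shen (2018). These methods need a smoothing parameter or a number of knots. Adapting to smoothness that varies from place to place normally calls for thresholding or a local choice of bandwidth, as in Donoho and Johnstone (1994), Goldenshluger and Nemirovski (1997) and Lepski, Mammen and Spokoiny (1997). With normal errors, adaptation at a point must also cost a logarithmic factor (Lepski (1990)).

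We show that, under the conditions of Section 2, the original spline makes the local choice by itself. At each interior point it does as well, up to a constant, as the ideal balance of bias and noise for the unknown function at that point (Theorem 4.1). The function need only be bounded and of the right shape, and its behavior elsewhere does not matter. Section 5 derives minimax rates. For symmetric errors with known tail index, it also shows that the Hölder rates survive estimation of the error bound. Section 6 gives a limit law and a confidence interval at points where the derivative of order $2m$ is continuous and nonzero and the shape constraint is strict.

The difficulty is that the spline is defined globally. For $m\ge2$ it obeys no maximum principle, and an active shape constraint can carry a disturbance over a long distance. We show that random configurations of the error intervals stop such disturbances, first at a fine scale and then at successively coarser ones.

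**2. Bounded errors and the ideal error.** Fix $m\ge1$. Let $W_m$ be the space of functions on $[0,1]$ with absolutely continuous derivative of order $m-1$ and square integrable derivative of order $m$.

In the *unconstrained case*, $\mathcal K$ is the class of all functions. In the *constrained case*, we fix $r$ with $1\le r\le m-1$, and $\mathcal K$ is the cone of functions whose divided differences of order $r$ are nonnegative. For $s\in W_m$ this means $s^{(r)}\ge0$. Thus $r=1$ gives nondecreasing functions and $r=2$ convex functions.

We observe $Y_i=f(t_i)+e_i$, $i=1,\dots,n$, with $n\ge2m$. After a shift and a change of scale, the errors lie in $[-\frac12,\frac12]$. Put $U_i=\frac12+e_i$ and $V_i=\frac12-e_i$, so that
$$[Y_i-\tfrac12,\;Y_i+\tfrac12]=[f(t_i)-V_i,\;f(t_i)+U_i].$$
For some $\gamma>0$ and $\kappa\ge1$ we assume the following throughout.

A1. $t_1=0$, $t_n=1$ and $1/(\kappa n)\le t_{i+1}-t_i\le\kappa/n$.

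A2. The $e_i$ are independent. For $0\le v\le1$, both $P(U_i\le v)$ and $P(V_i\le v)$ lie between $v^\gamma/\kappa$ and $\kappa v^\gamma$.

A3. $f\in\mathcal K$ and $|f|\le\kappa$.

The errors need not be centered or identically distributed. Uniform errors have $\gamma=1$.

The estimator $s_n$ is any measurable solution of the following problem:
$$\text{Minimize }\int_0^1(s^{(m)})^2\ \text{ subject to }\ s\in W_m\cap\mathcal K,\quad |Y_i-s(t_i)|\le\rho,\ \ i=1,\dots,n.\tag{2.1}$$
The spline of Wright and Wegman has $\rho=\frac12$. We allow other values in order to treat estimated bounds.

A solution exists almost surely when $\rho\ge\frac12$. In the unconstrained case, or if $r=1$, the values $f(t_i)$ have a smooth interpolant in $\mathcal K$. If $r\ge2$, then $f$ is continuous on $(0,1)$, and its Bernstein polynomials lie in $\mathcal K$ and converge to $f$ at each $t_i$. Since $U_i,V_i>0$ almost surely, some function is feasible. Weak compactness then gives a minimizer.

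DEFINITION 2.1. Put $u(h)=(nh)^{-1/\gamma}$. For $J=[x-h,x+h]\subset[0,1]$, let $\omega(x,h)$ be the infimum of $\sup_J|f-p|$ over polynomials $p$ of degree less than $2m$ that satisfy the shape constraint on $J$. The *ideal error* at $x\in(0,1)$ is
$$\varepsilon_n(x)=\inf_{0<h\le\min(x,1-x)}\max\{\omega(x,h),\,u(h)\}.$$

Here $\omega$ is the bias of a local polynomial, and $u(h)$ is the accuracy with which the intervals in $J$ determine a constant.

EXAMPLE 2.1. If $f$ is a polynomial of degree less than $2m$ near $x$, then $\varepsilon_n(x)=O(n^{-1/\gamma})$.

EXAMPLE 2.2. Let $0<\beta\le2m$ and $k=\lceil\beta\rceil-1$. Let $\mathcal H(\beta,L)$ consist of the $f$ satisfying A3 and $|f^{(k)}(t)-f^{(k)}(t')|\le L|t-t'|^{\beta-k}$. Then $\omega(x,h)\le2Lh^\beta$. To see this, take the Taylor polynomial of degree $k$ at $x$. In the constrained case with $k\ge r$, add $Lh^{\beta-r}(t-x)^r/r!$ to restore the shape.

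EXAMPLE 2.3. For an integer $2\le\beta\le2m$, let $\mathcal V(\beta,L)$ consist of the $f$ satisfying A3 whose distributional derivative of order $\beta$ is a measure $\mu$ of total variation at most $L$. Put $f^*(x)=\sup_h h^{-1}|\mu|([x-h,x+h])$. The same construction gives $\omega(x,h)\le2f^*(x)h^\beta$.

Several papers are closely related to ours. Hall and Van Keilegom (2009) and Meister and Reiß (2013) study regression with errors of this irregular kind; the latter prove equivalence with a Poisson experiment when the error density has jumps. Jirak, Meister and Reiß (2014) construct adaptive estimators for one-sided errors by Lepski's method. Over Hölder classes these have no loss in integrated risk and a logarithmic loss at a point. Our model has more information, since both ends of the support are used. Baraud, Birgé and Sart (2017) obtain adaptive global bounds for irregular errors by model selection.

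In finite dimensions, fitting through error intervals is called consistent reconstruction; see Powell and Whitehouse (2016). Grasmair, Li and Munk (2018) minimize a Sobolev norm under multiscale constraints on residual sums. They obtain global adaptation, up to logarithms, over part of the smoothness range.

Below, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $m,\gamma,\kappa$. A *cutoff* on an interval $B$ is a smooth function with values in $[0,1]$, equal to $0$ on one side of $B$ and to $1$ on the other, whose $j$th derivative is bounded by $C|B|^{-j}$ for $j\le m$.

**3. A local bound for the spline.** Call a polynomial $g$ of degree less than $2m$ *admissible* on $J$ if it satisfies the shape constraint on $J$ and $|Y_i-g(t_i)|\le\frac12$ for all $t_i\in J$.

THEOREM 3.1. *There are constants $y_0,c,C$ with the following property. Let $J=[x-h,x+h]\subset[0,1]$, let $J'$ be its middle half, let $y\ge y_0$ be a power of $2$, and suppose $nh\ge y_0y$. There is an event of probability at least $1-Ce^{-c\sqrt y}$ on which the following statements hold for every $\rho\in[\frac12,\frac12+u(h)]$, every solution $s$ of (2.1), and every admissible $g$ with $\sup_J|g-f|\le u(h)$.*

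(a) *$\sup_{J'}|s-g|\le y^Cu(h)$.*

(b) *In the unconstrained case, or if $h^r\max_Jg^{(r)}\ge y^Cu(h)$,*
$$h^{2m-1}\int_{J'}\big((s-g)^{(m)}\big)^2\le y^Cu(h)^2 .$$

The proof needs three deterministic lemmas. The first turns one-sided bounds into two-sided ones.

LEMMA 3.2. (a) *Let $\varphi\in W_m(B)$, where $|B|=\ell$. Suppose that alternately $\varphi\le A$ and $\varphi\ge-A$ at $m+1$ points of $B$ whose gaps are at least $\ell/(2m+2)$. Then*
$$\ell^j\sup_B|\varphi^{(j)}|\le C\big(A+\ell^{m-1/2}\|\varphi^{(m)}\|_{L_2(B)}\big),\qquad 0\le j<m.$$

(b) *Let $z_1<\dots<z_r<z\le z_1+5$, with $z_{i+1}-z_i\ge d$ and $0<d\le1$. Let $\varphi\in C^r[z_1,z]$ satisfy $\varphi^{(r)}\ge0$, $(-1)^{r-i}\varphi(z_i)\ge-A$ and $\varphi(z)\le A$. Then*
$$(z-t)^j|\varphi^{(j)}(t)|\le CAd^{1-r},\qquad z_r\le t\le z,\quad 0\le j<r.$$

PROOF. (a) Take $\ell=1$, and let $p$ be a Taylor polynomial of $\varphi$ of degree $m-1$. The derivatives of $\varphi-p$ of order less than $m$ are bounded by $\|\varphi^{(m)}\|_2$. So $p$ satisfies the alternating bounds with $A'=A+\|\varphi^{(m)}\|_2$. Its $m$th divided difference at the given points is zero. The coefficients of this divided difference alternate in sign and have moduli between $c$ and $C$. Hence $|p|\le CA'$ at all the points, which bounds $p$ and its derivatives.

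(b) Let $p$ be the polynomial of degree less than $r$ that interpolates $\varphi$ at the $z_i$. To the right of $z_r$, the $i$th Lagrange polynomial and all its derivatives have sign $(-1)^{r-i}$. Thus $p^{(j)}\ge-CAd^{1-r}$ on $[z_r,z]$.

Rolle's theorem gives points $z_r=\xi_0\ge\xi_1\ge\dots\ge\xi_{r-1}$ with $(\varphi-p)^{(j)}(\xi_j)=0$. Since $(\varphi-p)^{(r)}\ge0$, downward induction shows that $(\varphi-p)^{(j)}\ge0$ to the right of $\xi_j$. So $\varphi^{(j)}\ge-CAd^{1-r}$ on $[z_r,z]$. Finally,
$$A\ge\varphi(z)\ge\sum_{j<r}\varphi^{(j)}(t)(z-t)^j/j!.$$
Every term is bounded below by $-CAd^{1-r}$, so every term is also bounded above as claimed. ∎

The reflection
$$\varphi(t)\mapsto(-1)^r\varphi(-t)\tag{3.1}$$
preserves the shape constraint and the roughness. It exchanges upper and lower bounds when $r$ is odd.

LEMMA 3.3. *If $\rho\le\frac32$, every solution of (2.1) satisfies $|s|\le C$ on $[0,1]$. In the unconstrained case, also $\int_I(s^{(m)})^2\le Cn^{2m}|I|$ for every interval $I\subset[0,1]$ with $|I|\ge1/n$.*

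PROOF. We have $|s(t_i)|\le C$. In the constrained case, apply Lemma 3.2(b), after rescaling, to $r+1$ consecutive design points. This bounds $s$ on $[t_r,1]$, and (3.1) gives the rest.

In the unconstrained case, measure length in units of $1/n$. A sum of disjoint bumps gives $\bar s$ with $\bar s(t_i)=s(t_i)$ and $|\bar s^{(j)}|\le C$ for $j\le m$. Let $F(I)$ be the integral of $(s^{(m)})^2$ over the part of $I$ inside the domain. A block $B$ of length $\kappa(m+1)$ inside the domain contains $m$ zeros of $s-\bar s$, so
$$\|s-\bar s\|^2_{W_m(B)}\le C(1+F(B)).$$

Extend $I$ by $M$ blocks on each side to obtain $I^+$. On each side choose the block with least $F$. Replace $s$ by $\bar s$ between these blocks, joining the two functions by cutoffs on the blocks. On a side where $I^+$ leaves the domain, use $\bar s$ up to the endpoint instead. The values at the design points are unchanged, so minimality gives
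$$F(I)\le (C/M)F(I^+)+C|I^+|.$$
Fix $M$ with $C/M\le\frac12$ and iterate. This gives $F(I)\le C(1+|I|)$, which is the second assertion. The first follows from Taylor's formula on each $[t_i,t_{i+m}]$. ∎

For an admissible $g$, write
$$\delta=s-g,\qquad \mathcal E(I)=\int_I(\delta^{(m)})^2 .$$
Suppose $\tilde s$ is feasible, equals $s$ outside an interval $I\subset J$, and agrees with $s$ to order $m-1$ at the ends of $I$. Since $g^{(2m)}=0$, we have $\int_Ig^{(m)}(\tilde s-s)^{(m)}=0$. Minimality therefore gives
$$\mathcal E(I)\le\int_I\big((\tilde s-g)^{(m)}\big)^2.\tag{3.2}$$

We want to take $\tilde s=g$ on most of $I$. Joining $s$ to $g$ by a cutoff may violate the shape constraint. The next lemma gives a configuration in which they can be joined however rough $s$ is.

Given $\Gamma,R,H$, call an interval in $J$ a *left gate* if, after translation to $[0,R]$, it has these properties:

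(i) $g^{(r)}\ge1$ and $|g^{(j)}|\le\Gamma$ on $[0,R]$ for $r\le j\le m$.

(ii) Alternately $\delta\le2$ and $\delta\ge-2$ at $m+1$ points of $[0,1]$ with gaps at least $1/(2m+2)$, and $\delta\le2$ at some point of $[4,5]$.

(iii) At every design point of $[2,R]$, the lower end of the error interval is at most $g-H$.

A *right gate* is an interval that (3.1) turns into a left gate. These definitions may be used in any units of length and height.

LEMMA 3.4. *Consider the constrained case, with $\rho\ge\frac12$. For each $\Gamma$ there are $R,H,C$, depending only on $m$ and $\Gamma$, such that $\mathcal E(I)\le C$ whenever $I$ has a left gate on its left and a right gate on its right.*

PROOF. Constants here depend on $m$ and $\Gamma$. Work first in the left gate. Subtract from $s$ the Taylor polynomial of $g$ at $0$ of degree $r-1$, and apply Lemma 3.2(b) using (i) and (ii). We obtain
$$|\delta^{(j)}|\le C\ \text{ on }[2,3]\quad(j<r),\qquad \int_2^3s^{(r)}\le C.\tag{3.3}$$

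Let $B\subset[2,3]$ be any interval. Let $\chi,\psi,\zeta$ be cutoffs falling from $1$ to $0$ on $B$, on $[R_1,R_1+1]$ and on $[R/2,R]$, respectively. The constants $R_1>3$ and $R>2R_1+2$ are chosen below. Define $\varphi$ to equal $\delta$ to the left of $B$, and continue it by integrating
$$\varphi^{(r)}=\chi s^{(r)}-\psi g^{(r)} .$$
Up to $R_1$ we have $(\delta-\varphi)^{(r)}=(1-\chi)s^{(r)}\ge0$, so $\varphi\le\delta$ there.

By (3.3), the derivatives of $\varphi$ of order less than $r$ are bounded on $[2,3]$. On $[3,R_1]$ we have $\varphi^{(r)}\le-1$. By Taylor's formula we can therefore fix $R_1$ so that $\varphi^{(j)}(R_1)\le0$ for all $j<r$. It follows that $\varphi\le0$ on $[R_1,R]$. Beyond $R_1+1$, $\varphi$ is a polynomial of degree less than $r$ with coefficients bounded independently of $R$. Hence $|(\zeta\varphi)^{(r)}|\le C/R$ on $[R/2,R]$. Fix $R$ so that this is at most $1$.

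Put $\tilde s=g+\zeta\varphi$. It equals $s$ to the left of $B$ and $g$ to the right of $R$. We check feasibility. Up to $R/2$,
$$\tilde s^{(r)}=\chi s^{(r)}+(1-\psi)g^{(r)}\ge0,$$
and on $[R/2,R]$ we have $\tilde s^{(r)}\ge g^{(r)}-1\ge0$. The upper bounds hold because $\tilde s\le\max(s,g)$. Finally, $|\zeta\varphi|$ is bounded on $[2,R]$ by a constant that does not depend on $B$. Take this constant as $H$; then (iii) gives the lower bounds.

To the right of $B$ we have $|(\zeta\varphi)^{(m)}|\le C$. On $B$, put $k=m-r$ and use the scaled Sobolev inequality
$$\|s^{(r+j)}\|_{L_2(B)}\le C\big(|B|^{k-j}\|s^{(m)}\|_{L_2(B)}+|B|^{-j-1/2}\|s^{(r)}\|_{L_1(B)}\big),\qquad 0\le j\le k.$$
With (3.3) and Leibniz's rule, it shows that the integral of $((\tilde s-g)^{(m)})^2$ from the left end of $B$ to $R$ is at most $C\mathcal E(B)+C|B|^{-2m}$.

Make the reflected construction in the right gate, and let $\tilde s=g$ between the gates. For $a\in[2,3]$, let $F(a)$ be $\mathcal E$ of the interval from the point $a$ of the left gate to the corresponding point of the right gate. Put $a_i=2+2^{-i}$. In each gate divide $[a_{i+1},a_i]$ into $M$ equal parts, and take as $B$ the part with least $\mathcal E$. By (3.2),
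$$F(a_i)\le (C/M)F(a_{i+1})+C(2^{i+1}M)^{2m}.$$
Fix $M$ with $C/M\le2^{-2m-1}$ and iterate. Since $F(2)<\infty$, we get $F(3)\le C$. ∎

Choosing a slice of least energy and iterating is a standard device of elliptic regularity theory; compare Widman (1971) and Giaquinta and Giusti (1982).

PROOF OF THEOREM 3.1. Change units so that $J=[-1,1]$ and $u(h)=1$. Put $\nu=nh$. In the new units the design spacings are of order $1/\nu$, and
$$u(\ell)=\ell^{-1/\gamma},\qquad U_i+V_i=\nu^{1/\gamma},\qquad |g|\le C\nu^{1/\gamma}.$$
For $\nu\ell\ge1$, both $P(U_i\le u(\ell))$ and $P(V_i\le u(\ell))$ lie within a factor $\kappa$ of $1/(\nu\ell)$. We use dyadic scales $\ell\le1/y$. The constant $y_0$ is chosen last; in particular $u(\ell)\ge2$ at all these scales.

*Step 1. Tight intervals.* Call an interval of length $\ell$ *tight* if it contains $m+1$ design points, with gaps at least $\ell/(2m+2)$, at which alternately $U\le u(\ell)$ and $V\le u(\ell)$. At these points, alternately $\delta\le2u(\ell)$ and $\delta\ge-2u(\ell)$.

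Divide the interval into $2m+2$ equal parts and look for one such point in every second part. This shows that it is tight with probability at least some $p_1>0$, provided $\nu\ell\ge C_0$. Let $\ell_0$ be the least dyadic number with $\nu\ell_0\ge C_0$. For large $y_0$ we have $4\ell_0\le1/y$.

Divide each of $[-1,-\frac12]$ and $[\frac12,1]$ into $N$ equal *zones*. By equivalence of norms and Markov's inequality, $N$ and $c_1>0$ can be chosen, depending only on $m$, with this property: every nonnegative polynomial on $J$ of degree less than $2m$ is at least $c_1$ times its maximum throughout some zone on each side.

In every zone, starting from the end nearest $0$, lay off adjacent segments $S(\ell)$ of length $\sqrt\ell$, for $\ell=1/y,1/(2y),\dots,\ell_0$. Their total length is at most $4/\sqrt y$, so they fit in the inner half of the zone. We require that every $S(\ell)$ contain at least $p_1\ell^{-1/2}/4$ disjoint tight intervals of length $\ell$. By independence and Hoeffding's inequality, this fails with probability at most
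$$C\sum_\ell e^{-c/\sqrt\ell}\le Ce^{-c\sqrt y}.$$

*Step 2. From one scale to the next.* In the constrained case put $G=\max_Jg^{(r)}$, and select on each side a zone where $g^{(r)}\ge c_1G$. Otherwise select any zone on each side. Let $I_\ell$ be the smallest interval containing the two selected segments $S(\ell)$, and put
$$X_\ell=\ell^{2m-1}u(\ell)^{-2}\,\mathcal E(I_\ell).$$

Each of the two segments contains a tight interval $B$ with $\mathcal E(B)\le C\sqrt\ell\,\mathcal E(I_\ell)$. On it, Lemma 3.2(a) gives
$$\ell^j|\delta^{(j)}|\le Cu(\ell)(1+\sqrt\ell X_\ell)^{1/2},\qquad j<m.\tag{3.4}$$
Let $\chi$ be $0$ between these two intervals, $1$ beyond them, and a cutoff on each. The function $\tilde s=g+\chi\delta$ lies between $s$ and $g$, so it meets all error intervals. On the two tight intervals,
$$|(\chi\delta)^{(r)}|\le C_1\ell^{-r}u(\ell)(1+\sqrt\ell X_\ell)^{1/2}\tag{3.5}$$
in the constrained case. Whenever $\tilde s\in\mathcal K$ and $2\ell\le1/y$, (3.2) and (3.4) give
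$$X_{2\ell}\le C_1(1+\sqrt\ell X_\ell).\tag{3.6}$$
We fix $C_1\ge1$ so that both inequalities hold.

*Step 3. The unconstrained case.* Here (3.6) always applies. Lemma 3.3 and the bound on $g$ give $\mathcal E(J)\le C\nu^{2m+2/\gamma}$, so $X_{\ell_0}\le C/\ell_0$. Two applications of (3.6) give $X_{4\ell_0}\le C$. If $y_0$ is large, induction then gives $\sqrt\ell X_\ell\le1$ and $X_{2\ell}\le2C_1$ at all later scales. Thus
$$X_{1/y}\le C.\tag{3.7}$$

*Step 4. The constrained case with large $G$.* Let $\ell_*$ be the least dyadic number with
$$c_1G\ell_*^r\ge2C_1u(\ell_*),$$
with $\ell_*=\infty$ if $G=0$. Suppose $\ell_*\le1/y$. Since $G\le C\nu^{1/\gamma}$, we have $\ell_*\ge c\nu^{-1/(r\gamma+1)}$. Hence $\nu\ell_*$ exceeds any given constant when $y_0$ is large.

Measure lengths in units of $\ell_*$ and heights in units of $u(\ell_*)$. By the definition of $\ell_*$ and Markov's inequality, property (i) then holds throughout the selected zones, with a fixed $\Gamma$. Take $R$ and $H$ from Lemma 3.4.

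Call $a+\ell[0,R]$ *suitable* if $a+\ell[0,1]$ is tight, some design point of $a+\ell[4,5]$ has $U\le u(\ell)$, and all design points of $a+\ell[2,R]$ have $V>(H+1)u(\ell)$. This event depends only on the errors.

Its probability is bounded below when $\nu\ell$ exceeds a constant $C_2$. Indeed, fix a design point of $a+\ell[4,5]$. Require that it have $U\le u(\ell)$, and that all other design points of $a+\ell[2,R]$ have $\min(U,V)>(H+1)u(\ell)$. The probability is at least
$$\frac{c}{\nu\ell}\Big(1-\frac C{\nu\ell}\Big)^{C\nu\ell}\ge\frac c{\nu\ell}.$$
There are at least $c\nu\ell$ such events, and they are disjoint. The chosen point has $V>(H+1)u(\ell)$ because $U+V=\nu^{1/\gamma}$. Tightness of $a+\ell[0,1]$ is independent of these events.

We now also require that the outer half of every left zone contain a suitable interval at every dyadic scale in $[C_2/\nu,1/y]$. We require the reflected property in every right zone, with $U$ and $V$ exchanged if $r$ is odd. There are at least $c/\ell$ disjoint candidates at scale $\ell$, so these requirements fail with probability at most $Ce^{-cy}$.

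At scale $\ell_*$, the suitable intervals in the selected zones are gates. Lemma 3.4 gives $X_{\ell_*}\le C$. If $\ell\ge\ell_*$ and $\sqrt\ell X_\ell\le1$, the right side of (3.5) is at most $c_1G$. Then $\tilde s\in\mathcal K$, and (3.6) gives $X_{2\ell}\le2C_1$. For large $y_0$, induction again yields (3.7).

In both Steps 3 and 4, (3.7) gives (b), because $J'\subset I_{1/y}$. Inequality (3.4) at $\ell=1/y$, followed by Taylor's formula on $I_{1/y}$, gives (a).

*Step 5. The constrained case with small $G$.* If $\ell_*>1/y$, then $G\le Cy^{r+1/\gamma}$, and only (a) is claimed. Subtract from $s$ and $g$ the Taylor polynomial of $g$ at $0$ of degree $r-1$. Then $|g|\le G$ on $J$. Apply Lemma 3.2(b) to $s$, taking $z_1,\dots,z_r$ from a tight interval of length $1/y$ on the left and $z$ from one on the right. We may use $A=G+2y^{1/\gamma}$ and $d=c/y$. This gives $|s|\le y^C$ on $J'$, and (a) follows. ∎

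**4. The oracle inequality.** We can now prove the main result. The case $w=0$ is the spline of Wright and Wegman.

THEOREM 4.1. *Assume A1–A3. Let $0\le w\le1$, and let $\rho$ be a possibly random number in $[\frac12,\frac12+w]$. Then for every $x\in(0,1)$,*
$$E|s_n(x)-f(x)|^{2\gamma}\le C\,(\varepsilon_n(x)+w)^{2\gamma},$$
*where $C$ depends only on $m,\gamma,\kappa$. In particular, for $\gamma=1$ and $\rho=\frac12$,*
$$E(s_n(x)-f(x))^2\le C\inf_{0<h\le\min(x,1-x)}\{\omega(x,h)^2+(nh)^{-2}\}.$$

PROOF. Put $\varepsilon=2\varepsilon_n(x)+w$. For small $\tau>0$ let
$$h=\frac{\tau}{n\varepsilon^\gamma},\qquad J=[x-h,x+h],\qquad T=\tau^{-1/(2m\gamma+1)}.$$
Then $u(h)=\tau^{-1/\gamma}\varepsilon\ge T^{2m}\varepsilon$. By Definition 2.1, $J\subset[0,1]$, and some polynomial $p$ of degree less than $2m$ has the required shape and satisfies $|f-p|\le\varepsilon$ on $J$. Let $y$ be a power of $2$ between $\log^4(1/\tau)$ and twice that number. We claim that
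$$P\{|s_n(x)-f(x)|>y^Cu(h)\}\le C\tau^2/T.\tag{4.1}$$
If $nh<y_0y$, this follows from Lemma 3.3. So assume $nh\ge y_0y$.

Put $\sigma_i=\min(U_i,V_i)$, and call $t_i\in J$ *critical* if $\sigma_i\le2\varepsilon$. The probability that two critical points are within $h/T$ of each other is at most
$$C(nh)(nh/T)\varepsilon^{2\gamma}=C\tau^2/T.$$
The probability that $J$ contains two critical points and a third point with $\sigma_i\le T^{2m}\varepsilon$ is at most
$$C\tau^3T^{2m\gamma}=C\tau^2/T.$$
Exclude both events. There are now at most two critical points, and we construct an admissible $g$.

If there is none, take $g=p$. If there is one, add a constant to $p$ so that it equals $f$ there. Then $|g-f|\le2\varepsilon$ on $J$, and $g$ is admissible.

Suppose there are two, $z_1<z_2$. Add to $p$ the linear function that makes it equal $f$ at both. This preserves the shape unless $r=1$ and the added slope is negative. In that case $p(z_2)-p(z_1)>f(z_2)-f(z_1)\ge0$, and we take instead
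$$g=f(z_1)+\frac{f(z_2)-f(z_1)}{p(z_2)-p(z_1)}\,(p-p(z_1)).$$
In either construction $g-p$ is monotone on $[z_1,z_2]$, so it is bounded there by $\varepsilon$. Since $z_2-z_1\ge h/T$, this polynomial is bounded by $CT^{2m-1}\varepsilon$ on $J$. For small $\tau$ we get $|g-f|\le T^{2m}\varepsilon$ on $J$. All other design points of $J$ have $\sigma_i>T^{2m}\varepsilon$, so $g$ is admissible.

In every case $|g-f|\le u(h)$ on $J$, and also $w\le u(h)$. The event in Theorem 3.1 serves for all admissible $g$ at once, and it fails with probability at most $C\tau^3$. This proves (4.1).

Apply (4.1) with $\tau=2^{-j}$ for all large $j$. We obtain
$$\varepsilon^{-2\gamma}E|s_n(x)-f(x)|^{2\gamma}\le C+C\sum_j j^C\,2^{-j/(2m\gamma+1)}\le C.\qquad∎$$

**5. Two examples and an estimated error bound.** Fix a nondegenerate compact interval $I\subset(0,1)$ and $L>0$. Put $v_n=n^{-\beta/(\beta\gamma+1)}$. In this section constants may also depend on $I,\beta,L$.

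THEOREM 5.1. *Let $\rho=\frac12$.*

(a) *If $0<\beta\le2m$, then $E|s_n(x)-f(x)|^{2\gamma}\le Cv_n^{2\gamma}$ for all $f\in\mathcal H(\beta,L)$ and $x\in I$.*

(b) *If $\beta\in\{2,\dots,2m\}$, then $E\int_I|s_n-f|^{2\gamma}\le Cv_n^{2\gamma}$ for all $f\in\mathcal V(\beta,L)$.*

(c) *In the constrained case suppose $\beta\ge r$. For uniform errors, no estimator has maximal risk of smaller order in (a) or (b). The same is true for every $\gamma>0$ if $\kappa$ is large enough and the maximum is also taken over all error laws satisfying A2.*

PROOF. For (a), use Example 2.2 and Theorem 4.1 with $h$ a small multiple of $n^{-1/(\beta\gamma+1)}$.

For (b), take $h$ a small multiple of $\{n(1+f^*(x))^\gamma\}^{-1/(\beta\gamma+1)}$ in Example 2.3. This gives
$$\varepsilon_n(x)\le C(1+f^*(x))^{1/(\beta\gamma+1)}v_n .$$
By the Hardy–Littlewood inequality, $\{f^*>t\}$ has measure at most $CL/t$. Since $2\gamma/(\beta\gamma+1)<1$, integration gives (b).

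For (c), let $h=n^{-1/(\beta\gamma+1)}$. Start from a small positive multiple of $t^r$, or from $0$ in the unconstrained case. Add any subset of about $|I|/h$ disjoint bumps $\eta h^\beta\psi((t-x_j)/h)$, where $\psi\ge0$ is smooth, supported in $(-\frac12,\frac12)$, and positive at $0$. For small $\eta$, all these functions belong to the class in question.

Adding one bump shifts $O(nh)$ of the values $f(t_i)$, each by an amount $0\le\theta\le C\eta h^\beta$. A uniform error can be coupled with its shift by $\theta$ so that they differ with probability $\theta$.

For general $\gamma$, start from one law satisfying A2. At a point shifted by $\theta$, replace $e$ by $e-\theta$ when $|e|\le\frac12-2\theta$, and leave it alone otherwise. This changes $U$ and $V$ by at most a factor $2$, so A2 persists with a larger $\kappa$. The observation changes with probability at most $C\theta^\gamma$.

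In both cases, two models differing by one bump give identical data with probability at least $1-C\eta^\gamma\ge\frac12$. Le Cam's two-point bound, with a bump at $x$, gives the lower bound for (a). Summing the two-point bounds over the bumps, as in Assouad's lemma, gives it for (b). See Tsybakov (2009, Chapter 2). ∎

For uniform errors, then, the monotone cubic spline ($m=2$, $r=1$) attains the minimax interior rate for all $1\le\beta\le4$. The convex quintic spline ($m=3$, $r=2$) does so for all $2\le\beta\le6$.

Part (a) does not require the error bound to be known, provided the errors are symmetric and $\gamma$ is known. Divide $[0,1]$ into $k$ equal intervals. On each, find the least maximal absolute residual of a polynomial of degree less than $2m$. Let $D_k$ be the largest of these $k$ numbers, and put
$$\hat\rho=\min_{\log^2n\le k\le n/\log n}\{D_k+(k/n)^{1/\gamma}\}.$$
Let $\hat s_n$ solve (2.1) with $\rho=\hat\rho$, and let $\hat s_n=0$ if there is no solution. This rule does not use the value $\frac12$. A change of units only multiplies $(k/n)^{1/\gamma}$ by a constant, which does not affect the proof below.

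THEOREM 5.2. *Suppose the errors are symmetric about $0$. For $0<\beta\le2m$ and all large $n$, the bound of Theorem 5.1(a) holds for $\hat s_n$.*

PROOF. We have $D_k\le\frac12+Lk^{-\beta}$, so $\hat\rho\le\frac12+Cv_n$.

Fix $k$ and one of its intervals, and put $v=(k/n)^{1/\gamma}$. By A1 and A2, with probability at least $c$ the interval contains $2m+1$ points with $|e_i|\ge\frac12-v$. Condition on all $|e_i|$ and select such points. Let $c_i$ be the coefficients of their divided difference, with the overall sign chosen so that $\sum c_if(t_i)\ge0$.

With conditional probability $2^{-2m-1}$, each selected $e_i$ has the sign of $c_i$. Then every polynomial $p$ of degree less than $2m$ satisfies
$$\sum c_i(Y_i-p(t_i))\ge(\tfrac12-v)\sum|c_i|,$$
so $D_k\ge\frac12-v$. The $k$ intervals are independent. Therefore
$$P(\hat\rho<\tfrac12)\le\sum_{k\ge\log^2n}e^{-ck},$$
which is smaller than every power of $1/n$. On this event use Lemma 3.3. On its complement use Theorem 4.1 with $\rho=\max(\hat\rho,\frac12)$ and $w=Cv_n$. ∎

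**6. Limit distribution and confidence intervals.** In this section $\rho=\frac12$ and $t_i=(i-1)/(n-1)$. The errors have a common law with
$$P(U\le v)\sim P(V\le v)\sim av^\gamma\qquad(v\downarrow0),$$
where $a>0$. Fix $f$ satisfying A3 and $x\in(0,1)$. We assume that $f$ is $C^{2m}$ near $x$, that $b=f^{(2m)}(x)\ne0$, and that $f^{(r)}(x)>0$ in the constrained case. Constants may now depend on $a$ and $b$. Put
$$h_n=(an|b|^\gamma)^{-1/(2m\gamma+1)},\qquad \Delta_n(t)=\frac{(s_n-f)(x+h_nt)}{b\,h_n^{2m}}.$$

Let $\Pi$ be a Poisson process in the plane with intensity $\gamma|v|^{\gamma-1}\,dt\,dv$. Its points have distinct abscissae almost surely. A function $\Delta$, locally in $W_m$, is a *solution for* $\Pi$ if it meets two conditions. First, for each $(t,v)\in\Pi$, we have $\Delta(t)\le v$ if $v>0$ and $\Delta(t)\ge v$ if $v<0$. Second, in the sense of distributions,
$$(-1)^m(\Delta^{(2m)}+1)=\lambda,\tag{6.1}$$
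where $\lambda$ consists of point masses $\lambda_t$ at the *contacts*, and $\lambda_tv\le0$. A contact is a point $(t,v)\in\Pi$ with $\Delta(t)=v$. Contacts are locally finite, and between them $\Delta$ is a polynomial of exact degree $2m$.

Write $\|\Delta\|_j$ for the norm in $W_m[j,j+1]$. Call $\Delta$ *tame* if, for some $A$, the set of $j$ with $\|\Delta\|_j\le A$ has lower density greater than $\frac12$ in both the positive and the negative integers.

THEOREM 6.1. *Almost surely there is exactly one tame solution $\Delta$ for $\Pi$. It is a stationary process whose law depends only on $m$ and $\gamma$, and $\Delta(0)$ has no atoms. Under the assumptions of this section, $\Delta_n$ converges in distribution to $\Delta$ in $C^{m-1}$ on compact sets.*

Thus the error at $x$ has exact order $n^{-2m/(2m\gamma+1)}$. The range $\beta\le2m$ in Theorem 5.1(a) cannot be enlarged.

PROOF. *Uniqueness.* Let $\Delta_1,\Delta_2$ be solutions with measures $\lambda_1,\lambda_2$. Suppose $\|\Delta_1\|_j+\|\Delta_2\|_j$ is bounded along some sequence $j\to\infty$ and along some sequence $j\to-\infty$. This holds if both are tame.

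Put $\varphi=\Delta_1-\Delta_2$. The sign conditions show that $\varphi\,(\lambda_1-\lambda_2)$ is a nonpositive measure. Hence $\int\varphi^{(m)}(\chi\varphi)^{(m)}\le0$ for every smooth $\chi\ge0$ with compact support. Let $\chi$ be $1$ on $[i+1,j]$, with cutoffs on the adjacent unit intervals. Then
$$\int_{i+1}^j(\varphi^{(m)})^2\le C\sum_{l\in\{i,j\}}\|\varphi^{(m)}\|_{L_2[l,l+1]}\,\|\varphi\|_l .$$
Along the two sequences the right side is bounded, so $\varphi^{(m)}\in L_2(\mathbb R)$. But then the right side tends to zero along them, so $\varphi^{(m)}=0$. A polynomial bounded along such a sequence is constant. Thus $\varphi$ is constant and $\lambda_1=\lambda_2$.

This measure is not zero, since otherwise $\Delta_1$ would be a polynomial of degree $2m$. At one of its atoms both solutions touch the same point of $\Pi$. Hence $\varphi=0$.

*Tightness.* Fix an integer $j$ and a small $\tau>0$. Cover $x+h_n[j,j+1]$ by the middle halves of $O(1/\tau)$ intervals of half-length $\tau h_n$. On each, let $g$ be the Taylor polynomial of $f$ of degree $2m-1$ at the center.

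For large $n$, $g$ has the required shape and $|g-f|\le C(\tau h_n)^{2m}\le u(\tau h_n)$. It fails to be admissible with probability at most $C\tau^{1+2m\gamma}$. For fixed $y$, the condition of Theorem 3.1(b) holds for large $n$, since $f^{(r)}(x)>0$ in the constrained case. Consequently, for some $A(\tau,y)$ independent of $j$,
$$\limsup_nP\{\|\Delta_n\|_j>A(\tau,y)\}\le C\tau^{2m\gamma}+C\tau^{-1}e^{-c\sqrt y}.$$
The right side can be made arbitrarily small. Hence $\Delta_n$ is tight in $C^{m-1}$ on compact sets. By lower semicontinuity, the norms $\|\Delta\|_j$ of any limit are bounded in probability, uniformly in $j$.

*Passage to the limit.* Let $\Pi_n$ consist of the ends of the error intervals, centered and scaled like $\Delta_n$. Each observation contributes at most one point to a fixed bounded set when $n$ is large. Since $anh_n(|b|h_n^{2m})^\gamma=1$, the Poisson limit theorem gives $\Pi_n\to\Pi$ in distribution. Along a subsequence, realize $(\Pi_n,\Delta_n)\to(\Pi,\Delta)$ almost surely.

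In the constrained case, for $t$ in a compact set and large $n$,
$$s_n^{(r)}(x+h_nt)=f^{(r)}(x+h_nt)+bh_n^{2m-r}\Delta_n^{(r)}(t)>0 .$$
So in both cases only the error intervals restrict small smooth variations there. The first variation of (2.1) gives (6.1) for $\Delta_n$ and $\Pi_n$, with the stated signs, and with $f^{(2m)}(x+h_nt)/b$ in place of $1$.

On a compact interval the $\Delta_n$ are uniformly bounded. Only finitely many points of $\Pi_n$ can then be touched, and they converge to points with distinct abscissae. Testing against a function supported near one of these abscissae shows that the corresponding mass converges. Hence $\Delta$ is a solution for $\Pi$.

*Identification.* Consider any two laws of pairs $(\Pi,\Delta)$ in which $\Delta$ is a solution whose norms are bounded in probability. Following the idea of Yamada and Watanabe (1971), couple them so that they share $\Pi$ and are conditionally independent given it. By Fatou's lemma, the sum of their norms is almost surely bounded along a sequence in each direction. The two solutions therefore coincide.

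So there is only one such law, and under it $\Delta$ is a function of $\Pi$. This proves convergence of the whole sequence. A translate of the pair has the same properties, so the pair is stationary. The ergodic theorem then shows that $\Delta$ is tame. Every level set of $\Delta$ has Lebesgue measure zero, so stationarity shows that $\Delta(0)$ has no atoms. ∎

The unknown derivative $b$ can be removed by using the length of a piece of the fitted spline. Deng, Han and Zhang (2021) used this idea for the constant pieces of isotonic regression.

Let $\Lambda_n$ be the distance between the nearest design points on either side of $x$ at which $|Y_i-s_n(t_i)|=\frac12$. Put $\Lambda_n=1$ if one of them does not exist. Let $\Lambda$ be the distance between the abscissae of the contacts of $\Delta$ on either side of $0$.

COROLLARY 6.2. *Under the assumptions of this section,*
$$(an\Lambda_n)^{1/\gamma}\,|s_n(x)-f(x)|\to\Lambda^{1/\gamma}|\Delta(0)|\quad\text{in distribution}.$$
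*The limit law is continuous and depends only on $m$ and $\gamma$. If $z_\alpha$ is its $(1-\alpha)$-quantile, then*
$$s_n(x)\pm z_\alpha(an\Lambda_n)^{-1/\gamma}$$
*covers $f(x)$ with probability tending to $1-\alpha$. For uniform errors this interval is $s_n(x)\pm z_\alpha/(n\Lambda_n)$.*

PROOF. A tame solution has contacts arbitrarily far out in both directions, so $0<\Lambda<\infty$.

We show that almost surely every contact has nonzero mass. The Mecke equation states that
$$E\sum_{z\in\Pi}F(z,\Pi)=\int EF(z,\Pi\cup\{z\})\,d\pi(z)$$
for measurable $F\ge0$, where $\pi$ is the intensity measure (Last and Penrose (2018), Theorem 4.1). In particular, for almost every $z$, the configuration $\Pi\cup\{z\}$ almost surely has a tame solution. If that solution has zero mass at $z$, it is also a tame solution for $\Pi$, and so it equals $\Delta$. If it also touches $z$, then $z$ lies on the graph of $\Delta$, which has $\pi$-measure zero. Hence the expected number of contacts with zero mass is zero.

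Return to the almost sure realization in the preceding proof. A point not touched by $\Delta$ corresponds to points eventually not touched by $\Delta_n$. A point touched by $\Delta$ corresponds to points that eventually have nonzero mass, and so are touched by $\Delta_n$. Thus $\Lambda_n/h_n\to\Lambda$. Since $(anh_n)^{1/\gamma}|b|h_n^{2m}=1$, the stated convergence follows.

Between consecutive contacts, the length of the piece is constant and $\Delta$ is a nonconstant polynomial. Stationarity therefore excludes atoms as before. ∎

**7. Concluding remarks.** Wright and Wegman suggested that knowledge of isotonicity is most useful when data are sparse. Theorem 6.1 supports this view. Under its assumptions, the constrained and unconstrained splines have the same limit law. The rate $n^{-2m/(2m\gamma+1)}$ is obtained from minimizing roughness, with or without the shape constraint.

Our results have several limits. They give no optimal rate at the endpoints or in the supremum norm, and we do not claim that $2\gamma$ is the largest possible moment in Theorem 4.1. The constraints $s\ge0$ and $s^{(m)}\ge0$ are not covered. The coverage in Corollary 6.2 is asymptotic for each fixed $f$, and the interval requires $a$ and $\gamma$ to be known.

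Finally, the method draws its information from the ends of the error distribution. If $\gamma>2$ and the errors are known to have mean zero, local averaging is faster; the lower bound in Theorem 5.1(c) does not assume such knowledge. Unbounded errors lie outside our assumptions.
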